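# How Adversarial Is a Rectifier Landscape? Optimal Taylor Regret and the Price of Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

The Taylor guarantee for rectifier nets treats the landscape as an online adversary and bounds the regret after $N$ rounds by $O(\sqrt N)$. Unlike an adversary, a landscape must return the same gradient whenever the same weights are tried. This paper determines what that constraint is worth. For full-batch training of $p$ weights, the optimal Taylor regret is $\Theta(\sqrt{\min\{N,p\}})$. The lower bound holds for every optimizer on a max-pooling convnet. The upper bound holds on every landscape with bounded gradients, and for all neurons and layers at once. The second half of the paper quantifies the tradeoff between exploration and exploitation. To improve on $\sqrt N$, a deterministic optimizer must return to activation configurations it has already seen on $\Omega(\sqrt{pN})$ rounds, and this threshold has the right order.

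## 1. Introduction

Balduzzi, McWilliams & Butler-Yeoman (2016), henceforth BMB, compare the training loss of a rectifier net with its *Taylor optimum*: the best fixed weights for the linearized networks met during training. Any optimizer with $O(\sqrt N)$ online regret has $O(\sqrt N)$ regret against this benchmark, at the scale of the network, a layer or a neuron. BMB observe that the rate matches the lower bound for nonsmooth convex optimization. They explain it by casting the kinks of the landscape as an adversary.

Neither remark shows that the rate is optimal. The convex lower bound needs at least as many dimensions as rounds. Moreover, ***a landscape cannot change its answers***. An optimizer can *replay* old weights, knowing which Taylor loss it will receive.

The main result, Corollary 1, is that the optimal regret has order $\sqrt{\min\{N,p\}}$. The rate of BMB cannot be improved until the number of rounds reaches the number of weights. After that point the optimal regret stops growing, however shattered the gradients are.

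Section 3 takes up BMB's question of whether exploration/exploitation tradeoffs in nonsmooth nets can be quantified. We show that every deterministic optimizer can be held to regret $\Omega(\sqrt N)$ unless it replays $\Omega(\sqrt{pN})$ rounds. Conversely, $m$ replays suffice for regret $O(\sqrt p\,N/m)$.

### 1.1. Comparison with related work

The closest results concern the **cutting-plane game** of Gollapudi et al. (2021). There, every answer of the oracle is consistent with a hidden point in $\mathbb R^d$, and regret is measured against that point. Their $O(d\log N)$ bound was improved to $O(d)$ by Cai et al. (2026). Sakaue (2026) obtained $O(\sqrt d)$ for the associated inverse optimization problem using multiscale matrix weights. Gupta et al. (2026) obtained the optimal $O(\sqrt d)$ for the game itself, deterministically and in polynomial time; see also arXiv:2612.23967.

The cutting-plane guarantee does not bound Taylor regret. A nonconvex landscape need not have a point consistent with all its gradients. Even when it does, the Taylor optimum may lie elsewhere. Second-order bounds do cover every comparator (van Erven & Koolen, 2016; Sakaue et al., 2025), but they cost $d\log N$. Lemma 1 covers every comparator at cost $\sqrt d$. Its potential combines Sakaue's multiscale idea with the kernel entropy studied by Bach (2023), integrated over scales as in chaining.

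Reweighting past queries by duality underlies the ellipsoid-against-hope algorithm (Papadimitriou & Roughgarden, 2008) and accuracy certificates (Nemirovski et al., 2010). Zhang et al. (2025) use it to solve *expected variational inequalities* for arbitrary operators. Replaying their solution would give Taylor regret $\mathrm{poly}(p)\log N$, because the queries spent on finding it are charged too. We remove the dependence on $N$ and find the optimal dependence on $p$.

Theorem 1 adapts the classical construction of Nemirovski & Yudin (1983), with hidden signs as in Braun et al. (2017), so that it applies neuron by neuron. Theorem 3 plants prescribed gradients at the iterates, a standard resisting-oracle device (e.g. Jordan et al., 2022). Its new feature is that it remains valid when the optimizer replays.

## 2. Optimal Taylor Regret

### 2.1. What is the optimizer up against?

The trainable weights $W\in\mathbb R^p$ are divided into blocks $W_b\in\mathbb R^{p_b}$, $b\in[B]$, which we call neurons. They range over
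$$\mathcal H=\prod_b\{W_b:\|W_b\|\le r_b\},\qquad r_b>0,\qquad r^2:=\sum_b r_b^2 .$$
Taking $B=1$ gives a ball. The lower bounds use the **standard domain** $r_b=\sqrt{p_b}$, and extend to its multiples by rescaling.

A **landscape** consists of a network $f_W$, a training set $(x^i,y^i)_{i=1}^D$, and a loss $\ell$ that is convex and differentiable in the output. Let $\hat\ell(W)$ be the average training loss. Backprop, with a fixed convention at kinks, returns a gradient $g(W)$. We assume $\|g(W)\|\le G$ on $\mathcal H$.

An **optimizer** knows $N$, $\mathcal H$ and $G$. On round $n$ it chooses $W^n\in\mathcal H$. It then observes the outputs $f_{W^n}(x^i)$ and their Jacobians $J_b^{n,i}$ with respect to each $W_b$. Write $g^n=g(W^n)$.

**Definition 1.** *The **Taylor loss** and **Taylor regret** of a set of neurons $\mathcal B\subseteq[B]$ are*
$$\mathfrak T^n_{\mathcal B}(V)=\frac1D\sum_{i}\ell\Big(f_{W^n}(x^i)+\sum_{b\in\mathcal B}J_b^{n,i}(V_b-W_b^n),\,y^i\Big),$$
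$$\mathtt{Regret}_{\mathcal B}=\sum_{n=1}^N\hat\ell(W^n)-\min_{V\in\mathcal H}\sum_{n=1}^N\mathfrak T^n_{\mathcal B}(V).$$
*We omit the subscript when $\mathcal B=[B]$. Round $n$ is a **replay** if $W^n=W^{n'}$ for some $n'<n$.*

By convexity of the Taylor losses,
$$\mathtt{Regret}_{\mathcal B}\le\sum_{b\in\mathcal B}R_b,\qquad R_b:=\max_{\|V_b\|\le r_b}\sum_{n}\langle g_b^n,W_b^n-V_b\rangle, \tag{1}$$
with equality for the linear loss $\ell(f,y)=f$.

Full batches isolate the effect of the landscape. Fresh random minibatches force regret of order $\sqrt N$ with no kinks at all: take $f_W=W\in[-1,1]$, the loss $yf$, and random labels $\pm1$. Our lower bounds use a single training example, so they hold for every batch size.

### 2.2. A Lower Bound for All Optimizers

**Theorem 1** (the rate is optimal up to $p$ rounds)**.** *Fix $N$ and a standard domain. There is a network, consisting of one convolution followed by max-pooling, with the following property. For every randomized optimizer there is a training image on which, under the linear loss, gradients have norm $G=\sqrt p$ and*
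$$\mathbb E\,\mathtt{Regret}=\sum_b\mathbb E\,\mathtt{Regret}_{\{b\}}\ \ge\ \tfrac1{72}\,Gr\sqrt{\min\{N,p\}} .$$

See section A2 for the proof.

### 2.3. An Online Bound with a Leak

No online learner has bounded regret against an unrestricted adversary. It becomes possible once a small multiple of the absolute instantaneous regret is forgiven. For $\gamma\in(0,1]$, let $\psi(a)=a-\gamma|a|$.

**Lemma 1** (leaky regret)**.** *Let $K$ be a compact convex subset of the unit ball of $\mathbb R^d$, and fix $M$ and $\gamma$. There is a deterministic rule that chooses $z_n\in K$ from $h_1,\dots,h_{n-1}$ such that, whenever all $\|h_n\|\le1$,*
$$\sum_{n=1}^M\psi\big(\langle h_n,z-z_n\rangle\big)\le\frac{20\sqrt d}{\gamma}\qquad\text{for all }z\in K .$$

The proof is in section A3. For a comparator $z$ that makes every term nonnegative, the lemma recovers the known cutting-plane rate. We need it for all the other comparators as well.

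### 2.4. The Replay Optimizer

The leak gives extra weight to the rounds on which a comparator does badly. An optimizer on a fixed landscape can supply that weight by playing those rounds again. The minimax theorem shows that a single list of replays works against all comparators.

**Theorem 2** (replays bound the regret)**.** *For every $\mathcal H$, $G$, $N$ and integer $1\le m\le N/2$, there is a deterministic optimizer that makes exactly $m$ replays and satisfies, on every landscape,*
$$\max_{\mathcal B\subseteq[B]}\mathtt{Regret}_{\mathcal B}\ \le\ 360\,Gr\,\sqrt p\ \frac Nm .$$

See section A4 for the proof. The theorem also holds with arbitrary minibatches, provided that a replay repeats the minibatch along with the weights.

**Corollary 1** (optimal Taylor regret)**.** *For every $\mathcal H$, $G$ and $N$, some deterministic optimizer guarantees*
$$\max_{\mathcal B}\mathtt{Regret}_{\mathcal B}\le Gr\min\{2\sqrt N,\ 1080\sqrt p\}.$$
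*On standard domains, the minimax Taylor regret is therefore $\Theta\big(Gr\sqrt{\min\{N,p\}}\big)$.*

**Implications of the theorems.** For $N\gg p$, the average training loss can be brought within $O(\sqrt p/N)$ of the Taylor optimum, in place of $O(1/\sqrt N)$. The convex landscape of Theorem 1 is already a worst case, so nonconvexity costs only a constant factor.

Passing to a smaller scale does not help. Suppose every neuron in Theorem 1 has $q$ weights, so that its radius and gradient norm are both $\sqrt q$. The average neuron then has regret $\Omega(q\sqrt{\min\{N,p\}})$. A neuron trained alone could achieve $O(q\sqrt q)$. The growth of neuronal regret is thus governed by the size of the *whole network*, even when $q=1$.

## 3. Exploration and Exploitation in Shattered Landscapes

Trying new weights is exploration, since the next gradient may lie across a kink. Replaying is exploitation, since its outcome is known. This section shows how much exploitation is needed.

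### 3.1. The Price of Exploration

**Theorem 3** (few replays force $\sqrt N$ regret)**.** *Fix a standard domain, $G=1$, $N\ge p$ and a deterministic optimizer. There is a rectifier net, with one trainable layer followed by $O(pN)$ frozen units, and one training example, such that under the linear loss*
$$\mathtt{Regret}\ \ge\ Gr\Big(\sqrt{N/7}-\frac{5m}{\sqrt p}\Big),$$
*where $m$ is the number of replays made. On this net, $m$ also equals the number of rounds that revisit an earlier activation configuration.*

The proof is in section A5. Together with Theorem 2, it locates the threshold.

**Corollary 2** (the exploitation threshold)**.** *Let $N\ge p$ and let the domain be standard. A deterministic optimizer that never makes more than $\sqrt{pN}/30$ replays has worst-case regret at least $Gr\sqrt N/5$. Any budget $m$ with $360\sqrt{pN}/\varepsilon\le m\le N/2$ suffices for regret at most $\varepsilon Gr\sqrt N$.*

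### 3.2. Gradient Descent and Other Losses

**Observation 1** (gradient descent cannot be tuned past $\sqrt N$)**.** *Let $\mathcal H$ be a ball, $p\ge2$ and $G=1$. Consider projected gradient descent with positive step sizes, each chosen deterministically from earlier rounds. For every $N$, there is a rectifier landscape on which its regret is at least $Gr\sqrt{N/2}$.*

So with just two weights, the optimal regret is bounded while that of gradient descent is not.

**Observation 2** (the linear loss is inessential)**.** *Let $\ell(\cdot,y)$ be convex, continuously differentiable and nonconstant. For any $\varepsilon>0$, Theorems 1 and 3 hold for $\ell$, with a suitable $G$ and up to an additive $\varepsilon Gr$, after an affine rescaling of the network's output.*

This covers the squared and logistic losses.

## 4. Discussion

A landscape is as strong as an online adversary for about $p$ rounds. Beyond that, it keeps its strength only against optimizers that rarely return to where they have been.

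The replay optimizer shows that the lower bounds are sharp; it is not a practical method. It needs the horizon in advance and, as described, takes exponential time. Small Taylor regret also does not imply small loss, since the benchmark depends on the path taken.

Three questions remain open:

1. Can regret $O(\sqrt p)$ be maintained on all rounds simultaneously?
2. What is the optimal regret for budgets $\sqrt{pN}\ll m\ll N$?
3. Does Theorem 3 extend to randomized optimizers, with a landscape chosen independently of their random seed?

# APPENDIX

## A1. Background on entropy and moments

A density matrix is a positive semidefinite matrix of trace one. Write $\mathsf S(\rho)=-\operatorname{tr}\rho\log\rho$ and $\mathrm{KL}(\rho'\|\rho)=\operatorname{tr}\rho'(\log\rho'-\log\rho)\ge0$. We use four standard facts.

F1. For $\rho\succ0$ and symmetric $O$, we have $\mathrm{KL}(\rho'\|\rho)\ge\operatorname{tr}(\rho'O)-\log\operatorname{tr}(\rho e^O)$. This is the Gibbs variational principle followed by the Golden–Thompson inequality.

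F2. If $\rho^t=(1-t)\rho+t\rho'$ with $0<t<1$, then
$$\mathsf S(\rho^t)=(1-t)\mathsf S(\rho)+t\mathsf S(\rho')+(1-t)\mathrm{KL}(\rho\|\rho^t)+t\,\mathrm{KL}(\rho'\|\rho^t).$$

F3. $\mathsf S(\rho)$ is at most the Shannon entropy of the diagonal of $\rho$ in any orthonormal basis. A law on $\{0,1,2,\dots\}$ with mean $x$ has entropy at most $\mathsf e(x):=(1+x)\log(1+x)-x\log x$, which is concave and increasing.

F4. On any measure space, Hölder's inequality gives $\int|u|\ge(\int u^2)^{3/2}(\int u^4)^{-1/2}$.

## A2. Proof of Theorem 1

Set $k=\max\{1,\min\{N,\lfloor p/40\rfloor\}\}$. Then $\min\{N,p\}/80\le k\le N$.

**The patches.** There is a matrix $X\in\{\pm1\}^{p\times k}$ with
$$\|Xa\|_1\ge\tfrac p4\|a\|_2\qquad\text{for all }a\in\mathbb R^k. \tag{2}$$
This is trivial for $k=1$. Otherwise $k\le p/40$, and we draw the rows $\xi_i$ independently and uniformly. For a unit vector $a$, the variable $\langle\xi_i,a\rangle$ has second moment $1$ and fourth moment at most $3$. Hence $\mathbb E|\langle\xi_i,a\rangle|\ge1/\sqrt3$ by F4. Symmetrization and contraction (Ledoux & Talagrand, 1991), with independent signs $\epsilon_i$, give
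$$\mathbb E\sup_{\|a\|=1}\sum_i\big(\mathbb E|\langle\xi_i,a\rangle|-|\langle\xi_i,a\rangle|\big)\le2\,\mathbb E\Big\|\sum_i\epsilon_i\xi_i\Big\|\le2\sqrt{pk}.$$
Since $1/\sqrt3-2/\sqrt{40}>1/4$, some $X$ satisfies (2). Call its columns $x_1,\dots,x_k$.

**The network.** Draw $\sigma\in\{\pm1\}^k$ uniformly. The image has $B$ channels and $k$ nonoverlapping patches $\sigma_jx_j$, with block $b$ of each patch in channel $b$. Neuron $b$ filters channel $b$. The responses are summed over channels and max-pooled over patches:
$$f_W=\max_{j\le k}\ \sigma_j\langle x_j,W\rangle .$$
Ties go to the smallest index. The gradient is the winning patch, which has norm $\sqrt p$. Thus $Gr=p$.

**The comparator.** Let $V^*$ minimize $f$ over $\mathcal H$. Since $\mathcal H\supseteq[-1,1]^p$, the minimax theorem and (2) give
$$f_{V^*}\le-\min_{\lambda}\Big\|\sum_j\lambda_j\sigma_jx_j\Big\|_1\le-\frac p{4\sqrt k},$$
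where $\lambda$ ranges over probability vectors. Also $\mathfrak T^n(V)=\langle g^n,V\rangle\le f_V$. Therefore
$$\mathtt{Regret}\ge\sum_n(f_{W^n}-f_{V^*})\ge\frac p{4\sqrt k}\,\#\{n:f_{W^n}\ge0\}. \tag{3}$$

**Revealing the signs.** On round $n$, sort the indices whose signs are still hidden by decreasing $|\langle x_j,W^n\rangle|$, breaking ties by increasing index. Reveal their signs in this order. Stop at the first *hit*, meaning $\sigma_j\langle x_j,W^n\rangle\ge0$, or when no hidden signs remain.

An index that is still hidden cannot win the pooling. So the optimizer's observations are determined by the revealed signs, and the hidden signs remain independent and uniform. Each newly revealed sign is therefore a hit with conditional probability at least $1/2$.

Every round reveals at least one sign while any remain, so all $k$ are revealed by round $N$. Distinct hits occur on distinct rounds, and those rounds have $f_{W^n}\ge0$. By (3),
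$$\mathbb E\,\mathtt{Regret}\ge\frac{p\sqrt k}8\ge\frac p{72}\sqrt{\min\{N,p\}} .$$
Some fixed $\sigma$ attains this bound. The equality in the theorem follows from (1). □

## A3. Proof of Lemma 1

Let $Z\subseteq K$ be a finite $1/(2M)$-net. Below, $\mu$ and $\mu'$ are probability vectors on $Z$.

**The potential.** For $s>0$, define unit vectors in $L^2(\mathbb R^d)$ by
$$\varphi_{s,z}(x)=\pi^{-d/4}\exp\big(-\tfrac12\|x-\sqrt2\,z/s\|^2\big).$$
Define finite-rank density operators and their integrated entropy by
$$\rho_s(\mu)=\sum_z\mu(z)\,\varphi_{s,z}\varphi_{s,z}^\top,\qquad\Phi(\mu)=\int_0^\infty\mathsf S(\rho_s(\mu))\,ds .$$
In one dimension, the orthonormal Hermite functions $\mathsf H_j$ give the expansion
$$\pi^{-1/4}e^{-(x-\sqrt2\alpha)^2/2}=e^{-\alpha^2/2}\sum_{j\ge0}\frac{\alpha^j}{\sqrt{j!}}\,\mathsf H_j(x). \tag{4}$$

**Step 1: the potential is small.** By (4), the diagonal of $\rho_s(\mu)$ in the product Hermite basis is a mixture of products of Poisson laws with means $z_i^2/s^2$. These means sum to at most $1/s^2$. Subadditivity of Shannon entropy and F3 give $\mathsf S(\rho_s(\mu))\le d\,\mathsf e(1/(ds^2))$. Substituting $u=s\sqrt d$ and integrating by parts,
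$$0\le\Phi(\mu)\le\sqrt d\int_0^\infty\mathsf e(u^{-2})\,du=2\sqrt d\int_0^\infty\frac{\log(1+u^2)}{u^2}\,du=2\pi\sqrt d. \tag{5}$$
Dominated convergence also shows that $\Phi$ is continuous.

**Step 2: the potential is strongly curved.** Fix $w\in\mathbb R^d$ and a unit vector $v$, and put $\beta(z)=\langle v,z-w\rangle$. We claim that if $\operatorname{supp}\mu'\subseteq\operatorname{supp}\mu$, then
$$\int_0^\infty\mathrm{KL}\big(\rho_s(\mu')\|\rho_s(\mu)\big)\,ds\ \ge\ \frac\gamma{2\sqrt2}\Big(\mathbb E_{\mu'}\psi(\beta)-\mathbb E_\mu\beta\Big). \tag{6}$$

Fix $s$. Translate $\mathbb R^d$ so that $\sqrt2w/s$ is the origin, and change orthonormal coordinates so that $v$ is the first axis. Then $\varphi_{s,z}$ is the tensor product of the function (4), at $\alpha=\beta(z)/s$, with a unit vector. Let
$$A_s=(\mathsf H_1\mathsf H_2^\top+\mathsf H_2\mathsf H_1^\top)\otimes I .$$
This operator has norm one. By (4),
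$$\langle\varphi_{s,z},A_s\varphi_{s,z}\rangle=\sqrt2\,\alpha^3e^{-\alpha^2},\qquad\|A_s\varphi_{s,z}\|^2=\big(\alpha^2+\tfrac12\alpha^4\big)e^{-\alpha^2}.$$
Integrating over $s$ gives
$$\int_0^\infty\langle\varphi_{s,z},A_s\varphi_{s,z}\rangle\,ds=\frac{\beta(z)}{\sqrt2},\qquad\int_0^\infty\|A_s\varphi_{s,z}\|^2\,ds=\frac{5\sqrt\pi}8|\beta(z)|\le\sqrt2\,|\beta(z)|. \tag{7}$$

Let $\tilde A$ be the compression of $A_s$ to the range of $\rho_s(\mu)$. This space is finite-dimensional and contains $\varphi_{s,z}$ for all $z\in\operatorname{supp}\mu$. Apply F1 on it with $O=\log(I+\theta\tilde A)$ and $\theta=\gamma/2$. We have $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$, and $\|\tilde A\varphi_{s,z}\|\le\|A_s\varphi_{s,z}\|$. Hence
$$\mathrm{KL}\big(\rho_s(\mu')\|\rho_s(\mu)\big)\ge\theta\,\mathbb E_{\mu'}\langle\varphi_{s,z},A_s\varphi_{s,z}\rangle-\theta^2\,\mathbb E_{\mu'}\|A_s\varphi_{s,z}\|^2-\theta\,\mathbb E_\mu\langle\varphi_{s,z},A_s\varphi_{s,z}\rangle .$$
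Integrating and using (7) proves (6).

**Step 3: follow the regularized leader.** Write $a_n(z)=\langle h_n,z-z_n\rangle$ and
$$F_n(\mu)=\mathbb E_\mu\sum_{j\le n}\psi(a_j)+\frac3\gamma\Phi(\mu).$$
On round $n$, let $\mu_n$ maximize $F_{n-1}$, and play its mean $z_n=\mathbb E_{\mu_n}z\in K$.

Take any $\mu'$ and let $\mu^t=(1-t)\mu_n+t\mu'$ for $0<t<1$. By optimality of $\mu_n$ and F2,
$$F_{n-1}(\mu_n)\ge F_{n-1}(\mu^t)\ge(1-t)F_{n-1}(\mu_n)+tF_{n-1}(\mu')+\frac{3t}\gamma\int_0^\infty\mathrm{KL}\big(\rho_s(\mu')\|\rho_s(\mu^t)\big)\,ds .$$
Write $h_n=\|h_n\|v$ for a unit vector $v$, and apply (6) with $\mu=\mu^t$ and $w=z_n$. Since $\|h_n\|\le1$, $\psi$ is positively homogeneous and $\mathbb E_{\mu_n}a_n=0$, we obtain
$$F_{n-1}(\mu_n)-F_{n-1}(\mu')\ge\mathbb E_{\mu'}\psi(a_n)-t\,\mathbb E_{\mu'}a_n .$$
Letting $t\to0$ gives $F_n(\mu')\le F_{n-1}(\mu_n)$. So $\max F_n$ never increases, and by (5) it starts at most at $6\pi\sqrt d/\gamma$.

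Evaluating $F_M$ at point masses bounds $\sum_n\psi(a_n(z))$ by $6\pi\sqrt d/\gamma$ for $z\in Z$. The sum is $2M$-Lipschitz in $z$, so extending to $K$ adds at most $1$. Finally, $6\pi+1<20$. □

## A4. Proofs of Theorem 2 and Corollary 1

**All scales at once.** We use a conic lifting of the kind familiar from Blackwell approachability (Abernethy et al., 2011). Let $d=p+B\le2p$ and
$$K=\Big\{\frac{(\omega_br_b,\ \omega_bV_b)_{b}}{\sqrt2\,r}:\ \omega\in[0,1]^B,\ V\in\mathcal H\Big\},\qquad h_n=\frac{\big(\langle g^n_b,W^n_b\rangle/r_b,\ -g^n_b\big)_b}{\sqrt2\,G}.$$
The set $K$ is a product of truncated cones, so it is compact and convex. It lies in the unit ball, and $\|h_n\|\le1$. If $z\in K$ is represented by $(\omega,V)$, then
$$\langle h_n,z\rangle=\frac1{2Gr}\sum_b\omega_b\langle g_b^n,W_b^n-V_b\rangle. \tag{8}$$
Together with (1), this gives
$$\max_{\mathcal B}\mathtt{Regret}_{\mathcal B}\le\sum_b\max\{R_b,0\}=2Gr\max_{z\in K}\sum_{n=1}^N\langle h_n,z\rangle. \tag{9}$$

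**Exploration.** Let $M=N-m\ge m$ and $\gamma=m/(2M+m)$, so that $m/(2N)\le\gamma\le1/3$. Run the rule of Lemma 1 for $M$ rounds. When it proposes $z_n$, represented by $(\omega^n,V^n)$, play a point $W^n\in\mathcal H$ that is within $r/N$ of $V^n$ and has not been played before. By (8), $|\langle h_n,z_n\rangle|\le1/(2N)$. Since $\psi$ is $2$-Lipschitz,
$$\sum_{n\le M}\psi(\langle h_n,z\rangle)\le L:=\frac{21\sqrt d}\gamma\qquad\text{for all }z\in K. \tag{10}$$

**Fractional replays.** Fix $z\in K$. Put $c_n=\langle h_n,z\rangle$, $C=\sum_{n\le M}c_n$ and $c=\min_{n\le M}c_n$. As $|c_n|=c_n+2\max\{-c_n,0\}$, inequality (10) implies
$$C\le\frac{L+2\gamma M\max\{-c,0\}}{1-\gamma}\le\tfrac32L+m\max\{-c,0\}.$$
If $c<0$, then $C+mc\le\frac32L$. If $c\ge0$, then $mc\le Mc\le C$, so $C+mc\le3L$. By the minimax theorem, there is a probability vector $\lambda$ on $[M]$ with
$$\max_{z\in K}\sum_{n\le M}(1+m\lambda_n)\langle h_n,z\rangle\le3L .$$
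By Carathéodory's theorem, we may assume that $\lambda$ has at most $d+1$ nonzero entries.

**Integer replays.** Replay round $n$ exactly $\lfloor m\lambda_n\rfloor$ times. The fractional parts $\tau_n$ of the numbers $m\lambda_n$ sum to an integer $t\le d$. If $t>0$, consider $t$ independent indices drawn with probabilities $\tau_n/t$. The sum of their vectors $h_n$ has mean $\sum_n\tau_nh_n$ and total variance at most $t$. So some choice of $t$ indices has its sum within $\sqrt d$ of that mean. Replay those rounds.

There are now exactly $m$ replays. Each returns the same vector $h_n$ as before, because the landscape is fixed. By (9),
$$\max_{\mathcal B}\mathtt{Regret}_{\mathcal B}\le2Gr\big(3L+\sqrt d\big)\le254\,Gr\sqrt{2p}\,\frac Nm\le360\,Gr\sqrt p\,\frac Nm .\qquad\square$$

**Proof of Corollary 1.** For $N\ge2$, taking $m=\lfloor N/2\rfloor\ge N/3$ gives the bound $1080\,Gr\sqrt p$. Alternatively, run projected online gradient ascent on $K$ from $0$ with step size $1/\sqrt N$, and play $W^n=V^n$. Then $\langle h_n,z_n\rangle=0$, and the maximum in (9) is at most $\sqrt N$ (Zinkevich, 2003). Use whichever bound is smaller. Theorem 1 supplies the matching lower bound. □

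## A5. Proofs for Section 3

**Planting gradients.** Let $w^1,\dots,w^J\in\mathcal H$ be distinct, and let $v^1,\dots,v^J$ be unit vectors. Choose $\delta\in(0,1)$ with $4\delta<\|w^j-w^{j'}\|_\infty$ for all $j\ne j'$, and set
$$f_W=-\delta+\sum_{j}\Big(\min\big\{\delta+\langle v^j,W-w^j\rangle,\ 2\delta-\|W-w^j\|_\infty\big\}\Big)^+. \tag{11}$$

This is a rectifier net. Its trainable layer applies each filter $W_b$ to the standard basis patches, and so outputs $W$. The remaining $O(pJ)$ units are frozen and compute (11) using $\max\{a,b\}=a+(b-a)^+$. On a bounded domain, a linear pass-through is a rectifier with a large bias. We take the rectifier's derivative at $0$ to be $0$.

At most one summand of (11) is active at any point. Backprop through a maximum or minimum returns the gradient of one of its arguments. So all gradients have norm at most $1$. At $w^j$ the output is $0$, the gradient is $v^j$, and the $j$th outer rectifier is the only active one among the summands. The points $w^j$ therefore have distinct activation configurations.

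Consequently, we may answer a deterministic optimizer with output $0$ and arbitrary unit gradients, as long as replays receive their earlier answers. The resulting run is its true run on the fixed landscape (11).

**Proof of Theorem 3.** Here $Gr=\sqrt p$. Since $\|W^n\|^2\le p$, more than $p/2$ coordinates satisfy $|W^n_i|\le\sqrt2$. On every round, draw $i_n$ uniformly from these coordinates, draw a uniform sign $\epsilon_n$, and let $\tilde g^n=\epsilon_ne_{i_n}$. If the round is not a replay, answer $g^n=\tilde g^n$. Otherwise repeat the earlier answer.

Let $u^n=\sum_{j\le n}\tilde g^j$ and $V=-\operatorname{sign}(u^N)\in[-1,1]^p\subseteq\mathcal H$. On a replay, both $\langle g^n,W^n-V\rangle$ and $\langle\tilde g^n,W^n-V\rangle$ have absolute value at most $1+\sqrt2$. Therefore
$$\mathtt{Regret}+5m\ \ge\ \sum_n\langle\tilde g^n,W^n\rangle+\|u^N\|_1. \tag{12}$$
The first term on the right has mean zero.

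For the second term, note that $\mathbb E\|u^n\|_2^2=n$. Each coordinate is drawn with conditional probability at most $2/p$, so
$$\mathbb E\|u^{n+1}\|_4^4-\mathbb E\|u^n\|_4^4=\mathbb E\big[6(u^n_{i_{n+1}})^2+1\big]\le\frac{12n}p+1 .$$
Summing and using $N\ge p$ gives $\mathbb E\|u^N\|_4^4\le7N^2/p$. Apply F4 to the product of the probability measure and counting measure on coordinates. This yields $\mathbb E\|u^N\|_1\ge\sqrt{pN/7}$.

By (12), some outcome has $\mathtt{Regret}+5m\ge\sqrt{pN/7}$. Plant that outcome using (11). □

**Proof of Corollary 2.** Substitute the budgets into Theorems 3 and 2, and use $1/\sqrt7-1/6>1/5$. □

**Proof of Observation 1.** Draw the gradients independently and uniformly from the unit sphere. The preimage of a point under projection onto a ball is a point or a ray, which meets any sphere in at most two points. Since $p\ge2$, there are almost surely no replays.

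With $u=\sum_ng^n$, the expected regret is $r\,\mathbb E\|u\|$. We have $\mathbb E\|u\|^2=N$ and $\mathbb E\|u\|^4=N^2+2N(N-1)/p\le2N^2$. So $\mathbb E\|u\|\ge\sqrt{N/2}$ by F4. Plant a replay-free outcome whose regret is at least the mean. □

**Proof of Observation 2.** Choose $f_0$ with $c:=\ell'(f_0,y)\ne0$, and replace the output $f_W$ by $f_0+\tau f_W/c$. The optimizer receives the same information as before, so the constructions still apply.

Their outputs and gradients are bounded in terms of $p$ alone. As $\tau\to0$, each Taylor regret therefore equals $\tau$ times its value under the linear loss, plus an error $o(\tau)$ that is uniform over optimizers. The gradient bound is multiplied by $\tau(1+o(1))$. Taking $\tau$ small enough completes the proof. □
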